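\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{E}}
\newcommand{\Hc}{\mathbb{H}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\title{\bf\Large Increasing-Hessian and other increasing orderings of multivariate skew-elliptical random vectors up to translation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\large\bf Abstract} We study which scale and skewness parameters allow two skew-elliptical vectors with a common generator to be ordered for some choice of their locations. We treat the integral orders generated by location-scale invariant classes of increasing functions, which include the increasing-Hessian order of an arbitrary cone. For a rapidly varying radial tail, the exponential functions in the class, that is, certain rank-one matrices in the cone, give explicit inequalities between the parameters. These are sufficient in strict form and, for all increasing-Hessian orders, necessary in weak form. The same holds for arbitrary random vectors with convex limit sets on a common scale. For skew-normal vectors and the standard increasing orders, the weak inequalities are necessary and sufficient. For a regularly varying tail of index $-\nu$, homogeneous functions of degree $\nu$ replace the exponentials. The strict condition is again sufficient, and the weak one is necessary if the $\nu$th moment is infinite and $\nu$ avoids a countable set.

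\section{Introduction}

An integral stochastic order compares two risks through a whole class of test functions; see M\"uller (1997) and M\"uller and Stoyan (2002). In a parametric model one would like to replace this class by a few inequalities between parameters. For the Hessian orders, whose test functions have their Hessian matrices in a closed convex cone $\Hc$, Arlotto and Scarsini (2009) did so in the normal family: the means must agree, and the difference of the covariance matrices must lie in the dual cone $\Hc^*$.

The increasing-Hessian orders have proved harder. For the increasing convex order of normal vectors with ordered means, M\"uller (2001) showed that a positive semi-definite covariance difference is sufficient and that a copositive one is necessary. This gap persists in the work of Pan, Qiu and Hu (2016) and Yin (2021) on elliptical distributions. Davidov and Peddada (2013) studied the usual and linear stochastic orders in that family, and Amiri and Balakrishnan (2022) considered mixtures of skew-normal distributions. Yin (2023) raised the problem of finding necessary and sufficient conditions for skew-elliptical vectors. Theorem 3.7 of that paper states, without proof, that an increasing-Hessian order forces the difference of the scale matrices into $\Hc^*$.

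We take up the question behind that statement: what does an increasing order require of the scale and skewness parameters? Equivalently, when is $X$ smaller than some translate of $Y$? The answer is not given by $\Hc^*$. For a scale matrix $\Omega$ and a skewness vector $\delta$, put $h(a)^2=a'\Omega a-(a'\delta)_-^2$. If the radial tail is rapidly varying, the relevant conditions are
\begin{equation}\label{intro}
\begin{aligned}
h^x(a)&\le h^y(a)&&\text{for unit vectors }a\ge0\text{ with }aa'\in\Hc,\\
h^x(a)&\ge h^y(a)&&\text{for unit vectors }a\le0\text{ with }-aa'\in\Hc.
\end{aligned}
\end{equation}
They are necessary, and they are sufficient when strict. No other matrix of the cone enters.

This is a special case of Theorem \ref{main}, in which the test functions form any closed location-scale invariant cone of increasing functions, and the vectors need only have convex limit sets on a common scale. Among unbounded radial laws with finite mean, the criterion is valid exactly for the rapidly varying ones (Theorem \ref{sharp}). For skew-normal vectors we also settle the case of equality in \eqref{intro}, under a regularity condition that all the standard cones satisfy (Theorem \ref{sn}). Regularly varying tails, such as those of the skew-$t$ family, obey a different criterion (Theorem \ref{heavy}).

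The idea that exponential functions can decide an order is known from large-sample comparisons in the usual stochastic order, due to Aubrun and Nechita (2009) and, in several dimensions, Fritz (2020). Their theorems also pair a strict sufficient condition with a weak necessary one, but they concern convolution powers. Mainik and R\"uschendorf (2010) derived comparisons of portfolio tails from convex-type orders under regular variation. Like M\"uller (2001) and Yin (2023), we differentiate expectations along a path of distributions. Rank-one matrices enter for the same reason as the wave cone in compensated compactness (Tartar (1979)).

Section 2 introduces the distributions and the orders and proves the inequality for $Ef(Y)-Ef(X)$ on which Theorem \ref{main} rests. Section 3 contains the main results, and Section 4 records what is left open.

\section{Preliminaries}

Inequalities between vectors are componentwise, $\one=(1,\dots,1)'$, and $s_\pm=\max(\pm s,0)$. Increasing means non-decreasing. A \emph{body} is a compact convex set $K\subset\R^n$ with $0$ in its interior. Its support function and gauge are $h_K(a)=\max_{x\in K}a'x$ and $g_K(x)=\min\{r\ge0:x\in rK\}$. The constant $C$ may change from line to line.

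\subsection{Skew-elliptical distributions}

We use the additive representation of the skew-elliptical family; see Branco and Dey (2001) and Azzalini and Capitanio (2003). Let $(U_0,U)$ be uniform on the unit sphere of $\R\times\R^n$, and let $R>0$ be independent of it. The law of $R$ is fixed by the density generator. Given $\Omega$ and $\delta$ such that $\Gamma=\Omega-\delta\delta'$ is positive definite, put $\xi=\delta|U_0|+\Gamma^{1/2}U$. We compare
\begin{equation}\label{se}
X=\mu^x+R\xi^x,\qquad Y=\mu^y+R\xi^y,
\end{equation}
with parameters $(\mu^x,\Omega^x,\delta^x)$ and $(\mu^y,\Omega^y,\delta^y)$. Our $\delta$ is the $\delta_w$ of Yin (2023). The skew-normal case is $R^2\sim\chi^2_{n+1}$, and the skew-$t$ case is $R^2/(n+1)\sim F_{n+1,\nu}$. We assume that $R$ is unbounded, since bounded vectors can always be ordered by a translation.

The vector $\xi$ is a linear image of the uniform distribution on a half-sphere, and the kernel of the linear map is a line. Every line that meets the half-ball meets the half-sphere. Hence the support of $\xi$ is the body
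\begin{equation}\label{body}
K=\{\delta u_0+\Gamma^{1/2}u:\ u_0\ge0,\ u_0^2+|u|^2\le1\},
\end{equation}
whose support function $h$ satisfies
\[
h(a)^2=a'\Gamma a+(a'\delta)_+^2=a'\Omega a-(a'\delta)_-^2 .
\]
On $K$, the density of $\xi$ is at least that of $\delta U_0+\Gamma^{1/2}U$, which is proportional to $(1-x'\Omega^{-1}x)^{-1/2}$. In particular it is bounded away from zero on $K$.

A survival function $T>0$ is \emph{rapidly varying} if $T(\lambda r)/T(r)\to0$ as $r\to\infty$ for all $\lambda>1$. It then decays faster than any power. The normal, logistic, Laplace and exponential power generators have rapidly varying radial tails. If instead the ratio tends to $\lambda^{-\nu}$, then $T$ is \emph{regularly varying of index $-\nu$}.

\begin{definition}
Let $T$ be rapidly varying. A random vector $X$ has the body $K$ as its \emph{limit set on the scale $T$} if, for open sets $O$ and as $r\to\infty$,
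\[
\frac{P(X\in rO)}{T(r)}\to\infty\ \text{ if }O\cap K\ne\emptyset,\qquad
\frac{P(X\notin rO)}{T(r)}\to0\ \text{ if }O\supset K .
\]
\end{definition}

Limit sets describe the shape of large sample clouds; see Davis, Mulrow and Resnick (1988) and Balkema and Nolde (2010). Translating $X$ does not change its limit set.

\begin{lemma}\label{limit}
Let $T(r)=P(R>r)$ be rapidly varying, and let $\xi$ be independent of $R$ with support a body $K$. Then $R\xi$ has limit set $K$ on the scale $T$.
\end{lemma}

\begin{proof}
If $O\supset K$, then $O\supset\lambda K$ for some $\lambda>1$, so $P(R\xi\notin rO)\le T(\lambda r)$. If $x\in O\cap K$, choose a ball $B$ around $x$ and $\lambda<1$ with $sB\subset O$ for $\lambda\le s\le1$. Then $P(R\xi\in rO)\ge P(\xi\in B)\{T(\lambda r)-T(r)\}$.
\end{proof}

\subsection{Stochastic orderings}

\begin{definition}
A convex cone $\F$ of increasing Borel functions $\R^n\to\R$ is \emph{admissible} if it contains the constants, contains $x\mapsto f(sx+b)$ whenever $f\in\F$, $s>0$ and $b\in\R^n$, and contains every increasing Borel function that is a limit in $L^1_{loc}$ of its members.
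\end{definition}

An admissible class is a closed convex cone in $L^1_{loc}$. It therefore contains integrable mixtures of its members, and in particular their mollifications, which approximate them almost everywhere and locally boundedly. We also use two standard facts about sequences of increasing functions. If such a sequence converges in $L^1_{loc}$, it is locally uniformly bounded. If it is locally uniformly bounded, it has an almost everywhere convergent subsequence (Helly's theorem).

We write $X\le_\F Y$ if $Ef(X)\le Ef(Y)$ for all $f\in\F$ for which both expectations exist in $[-\infty,\infty]$. It suffices to consider those $f$ for which $f(X)_-$ and $f(Y)_+$ are integrable. The \emph{order up to translation} is defined by
\[
X\lesssim_\F Y\quad\Longleftrightarrow\quad X\le_\F Y+m\one\ \text{ for some }m\ge0 .
\]
It does not depend on the locations of $X$ and $Y$. The class of all increasing Borel functions gives the usual order $\le_{st}$, and
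\begin{equation}\label{chain}
X\lesssim_{st}X_0\lesssim_\F X_1\lesssim_{st}Y\quad\Longrightarrow\quad X\lesssim_\F Y .
\end{equation}

The \emph{exponential directions} of $\F$ are the compact sets
\[
\D_+=\{a:|a|=1,\ e^{a'x}\in\F\},\qquad \D_-=\{a:|a|=1,\ -e^{a'x}\in\F\}.
\]
Clearly $\D_\pm\subset\pm S_+$, where $S_+=\{a\ge0:|a|=1\}$. We say that $\F$ has \emph{finite type} if, for each $a\in\D_\pm$, it contains $\pm\phi(a'x)$ for some smooth increasing $\phi\not\equiv0$ of polynomial growth that vanishes on $(-\infty,0]$.

Let $\Hc$ be a closed convex cone of symmetric matrices. Its \emph{increasing-Hessian order} is generated by the increasing $C^2$ functions whose Hessian $H_f(x)$ lies in $\Hc$ for all $x$. Their closure $\F(\Hc)$ is admissible, and
\begin{equation}\label{rankone}
\D_\pm=\{a\in\pm S_+:\ \pm aa'\in\Hc\}.
\end{equation}
Taking $\phi$ convex shows that $\F(\Hc)$ has finite type.

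The \emph{standard cones} consist of all symmetric matrices ($st$), the positive semi-definite ones ($icx$), the non-negative ones ($idcx$), those with non-negative diagonal ($iccx$), those with non-negative off-diagonal entries ($ism$), the completely positive ones ($icp$) and the copositive ones ($icop$). Three further orders in Yin (2023) give admissible classes of finite type. The upper orthant order ($uo$) is generated by the smooth functions whose partial derivatives in distinct variables are all non-negative. The linear orders $plst$ and $iplcx$ are generated by the functions $\phi(a'x)$ with $a\ge0$ and $\phi$ increasing, respectively increasing convex. For all ten orders $\D_+=S_+$, and
\begin{equation}\label{table}
\D_-=\begin{cases}
\emptyset&\text{for } icx,\ idcx,\ iccx,\ icp,\ icop,\ iplcx,\\
\{-e_1,\dots,-e_n\}&\text{for } ism,\ uo,\\
-S_+&\text{for } st,\ plst.
\end{cases}
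\end{equation}
Passing to the closure only adds test functions, so our sufficient conditions apply to the original definitions. So does the necessary condition in Theorem \ref{main}, which uses only translates of the functions $\pm\phi(a'x)$.

The next lemma allows us to replace the given vectors by convenient ones.

\begin{lemma}\label{st}
Each of the following conditions implies $X\lesssim_{st}Y$.

(a) $X$ and $Y$ have limit sets $K$ and $L$ on a common scale, and for some $\varepsilon>0$ we have $K+\varepsilon\one\subset L-\R^n_+$ and $L-\varepsilon\one\subset K+\R^n_+$.

(b) For some body $K$, both $X$ and $Y$ have densities of the form $\exp\{-g_K(x)^2/2+O(1+|x|)\}$.
\end{lemma}

\begin{proof}
We claim that there are $b,m_0\ge0$ such that
\begin{equation}\label{upper}
P(X\in A)\le P(Y+m_0\one\in A)
\end{equation}
for every non-empty upper Borel set $A$ with $b\one\notin A$.

In case (a), let $O=K+(-\varepsilon/2,\varepsilon/2)^n$ and $r=\sup\{s:sO\cap A=\emptyset\}$. Then $b/C\le r<\infty$, $rO\cap A=\emptyset$, and $rx\in\overline A$ for some $x\in\overline O$. There is $l\in L$ with $x\le l-(\varepsilon/2)\one$. Fix a finite cover of $L$ by open cubes $Q_i$ of side $\varepsilon/2$, each meeting $L$. The points of a cube $Q_i$ containing $l$ exceed $x$ strictly in every coordinate, so $rQ_i\subset A$. For large $b$ we get
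\[
P(X\in A)\le P(X\notin rO)\le\min_iP(Y\in rQ_i)\le P(Y\in A).
\]

In case (b), let $r=\inf_Ag_K\ge b/C$, and take $x\in\overline A$ with $g_K(x)=r$. For $1\le s\le r$ put $Q=(1-s/r)x+K$. On $Q$ we have $g_K\le r-s+1$. Hence, with $C_0$ independent of $A$ and $s$,
\[
P(X\in A)\le e^{-r^2/2+C_0r},\qquad P(Y\in Q)\ge e^{-r^2/2+(s-1)r/2-C_0r}.
\]
Take $s=4C_0+1$, and take $b$ so large that $r\ge s$. If $m_0>(s+1)\max_{z\in K}|z|$, then $Q+m_0\one\subset A$. This proves the claim.

Both hypotheses are preserved when $(X,Y)$ is replaced by $(-Y,-X)$, and we may use the same $b$ and $m_0$ for both pairs. Applying the claim for $(-Y,-X)$ to the upper set $m_0\one-A^c$ gives \eqref{upper} whenever $-b\one\in A$. In the remaining case, $b\one\in A$ and $-b\one\notin A$. Since $P(X\le-b\one)>0$, for some $m\ge m_0$ independent of $A$ we have
\[
P(X\in A)\le1-P(X\le-b\one)\le P(Y+m\one\ge b\one)\le P(Y+m\one\in A).\qedhere
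\]
\end{proof}

\subsection{An inequality for $Ef(Y)-Ef(X)$}

Fix an admissible class $\F$. Let $\mathcal J$ be the convex cone of smooth compactly supported vector fields $\psi$ such that $\int\psi'\nabla f\,dx\ge0$ for all smooth $f\in\F$. Put $\hat\psi(a)=\int\psi(z)e^{a'z}dz$.

\begin{lemma}\label{dual}
Let $|a|=1$ and $w\in\R^n$. Suppose that $a'w\ge0$ if $a\in\D_+$, and that $a'w\le0$ if $a\in\D_-$. Then $\hat\psi(a)=w$ for some $\psi\in\mathcal J$.
\end{lemma}

\begin{proof}
If $a'w=0$, choose $\varphi\in C_c^\infty$ with $\int\varphi(z)e^{a'z}dz=1$. The field $\psi=(aw'-wa')\nabla\varphi$ is divergence free, so it belongs to $\mathcal J$, and $\hat\psi(a)=w$.

If $a'w<0$, then $e^{a'x}\notin\F$. The Hahn--Banach theorem in $L^1_{loc}$ gives a bounded compactly supported $\sigma$ with $\int\sigma f\ge0$ for $f\in\F$ and $\int\sigma e^{a'x}dx<0$. Both properties survive mollification, so we may take $\sigma$ smooth. Since $\F$ contains the constants, $\int\sigma=0$, and so $\sigma=-\operatorname{div}\psi$ for a smooth compactly supported $\psi$. Then $\psi\in\mathcal J$ and $a'\hat\psi(a)=\int\sigma e^{a'x}dx<0$. Multiply $\psi$ by a positive constant so that $a'\hat\psi(a)=a'w$, and add a field from the first case. If $a'w>0$, argue in the same way with $-e^{a'x}$.
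\end{proof}

Let $K_t$, $0\le t\le1$, be bodies whose gauges $g_t(x)$ are jointly $C^1$ on $[0,1]\times(\R^n\setminus\{0\})$. For non-zero $x$ and $z$, define
\begin{equation}\label{flow}
M_t(z)=\frac{|z|\,z}{g_t(z)},\quad v_t(x)=-\frac{\partial_tg_t(x)}{g_t(x)}\,x,\quad
a_t(x)=\frac{\nabla g_t(x)}{|\nabla g_t(x)|},\quad j_t(x)=\frac{g_t(x)^n}{|x|^n}.
\end{equation}
The map $M_t$ sends the unit ball onto $K_t$, and $\partial_tM_t=v_t\circ M_t$. If $Z$ has density $p(|z|)$, polar coordinates show that $M_t(Z)$ has density $p(g_t(x))j_t(x)$.

In the next two lemmas we assume that the boundary of $K_t$ moves outwards where its normal is in $\D_+$ and inwards where its normal is in $\D_-$:
\begin{equation}\label{move}
\pm a_t(x)'v_t(x)>0\quad\text{whenever }g_t(x)=1\text{ and }a_t(x)\in\D_\pm .
\end{equation}
We let $Z$ have density proportional to $\exp\{-1/(1-|z|)\}$ on the open unit ball, and we write $\rho_t$ for the density of $M_t(Z)$.

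\begin{lemma}\label{boundary}
Under \eqref{move}, there are $c,C_1>0$ and $\lambda\in(0,1)$ such that, for all $t\in[0,1]$ and all smooth $f\in\F$,
\[
\int v_t'\nabla f\,\rho_t\,dx\ge\int\one'\nabla f\,\bigl(c\rho_t-C_1I_{\{g_t\le\lambda\}}\bigr)\,dx .
\]
\end{lemma}

\begin{proof}
The set $\Sigma=\{(t,x):g_t(x)=1\}$ is compact, and so are its subsets on which $a_t(x)\in\D_\pm$. Hence, for some $c>0$, Lemma \ref{dual} applies to $a=a_t(x)$ and $w=v_t(x)-3c\one$ at every point of $\Sigma$. By continuity and a partition of unity, there are $\psi_1,\dots,\psi_N\in\mathcal J$ and continuous functions $\chi_i\ge0$ on $\Sigma$ with
\begin{equation}\label{pou}
\sum_i\chi_i(t,x)\hat\psi_i(a_t(x))\le v_t(x)-2c\one\quad\text{on }\Sigma .
\end{equation}
Extend each $\chi_i$ to be homogeneous of degree $0$ in $x$. We now suppress $t$, as all estimates are uniform in it.

Put $d=1-g$ and $\ell=d^2/|\nabla g|$. For a small $d_0>0$, define
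\[
J(x)=\sum_i\int_{\{0<d(y)<d_0\}}\chi_i(y)\rho(y)\,\ell(y)^{-n}\,\psi_i\Bigl(\frac{x-y}{\ell(y)}\Bigr)dy .
\]
This field is bounded, because $\rho\,\ell^{-n}$ is bounded. Since $z\mapsto f(y+\ell(y)z)$ belongs to $\F$, Fubini's theorem gives
\begin{equation}\label{J}
\int J'\nabla f\,dx\ge0 .
\end{equation}

The integrand defining $J(x)$ vanishes unless $|x-y|\le Cd(y)^2$. For small $d_0$, this forces $|d(x)-d(y)|\le d(y)/2$. Thus $J=0$ where $d\le0$, and elsewhere only points $y=x-\ell(x)z$ with $|z|\le C$ contribute. Uniformly for such points, as $d(x)\downarrow0$, we have $\chi_i(y)-\chi_i(x)\to0$, $\ell(y)/\ell(x)\to1$ and
\[
\frac{\rho(y)}{\rho(x)}=\frac{j(y)}{j(x)}\exp\Bigl\{\frac{g(x)-g(y)}{d(x)d(y)}\Bigr\}=e^{a(x)'z}+o(1).
\]
Changing variables from $y$ to $z$ yields
\[
J(x)/\rho(x)=\sum_i\chi_i(x)\hat\psi_i(a(x))+o(1).
\]
By \eqref{pou}, there is $\lambda\in(0,1)$ such that $v\rho-J\ge c\rho\one$ on $\{g>\lambda\}$. On $\{g\le\lambda\}$ all terms are bounded, so $v\rho-J\ge(c\rho-C_1)\one$ there. Take the inner product with $\nabla f\ge0$, integrate, and use \eqref{J}.
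\end{proof}

The loss in Lemma \ref{boundary} is confined to the smaller body $\lambda K_t$. When we mix over scales with a rapidly varying weight, the gain at slightly smaller scales outweighs it outside a bounded region. A translation compensates for the loss in that region.

\begin{lemma}\label{core}
Assume \eqref{move}, and let $R\ge1$ be independent of $Z$ with rapidly varying survival function $T$. Then $RM_0(Z)\lesssim_\F RM_1(Z)$.
\end{lemma}

\begin{proof}
For smooth $f\in\F$, $m\ge0$ and $b<\infty$, let
\[
\Phi(t)=E[f(RM_t(Z)+tm\one);\,R\le b].
\]
Differentiate, and apply Lemma \ref{boundary} conditionally on $R$ to $x\mapsto f(Rx+tm\one)$. After a change of variables we get $\Phi'(t)\ge\int\one'\nabla f(x+tm\one)\,W(x)\,dx$, where, with $s=g_t(x)$,
\[
W(x)=E\bigl[R^{-n}\{(cR+m)\rho_t(x/R)-C_1RI_{\{R\ge s/\lambda\}}\};\,R\le b\bigr].
\]
We show that $W\ge0$ for a suitable $m$ and all large $b$. This is clear where $s/\lambda>b$. Let $\kappa>0$ be a lower bound for $\rho_t$ on $\{0<g_t\le\lambda^{1/3}\}$, valid for all $t$. Where $0<s/\lambda\le b$, keep only the contribution of $s\lambda^{-1/3}<R\le s/\lambda$ to the positive term. This gives
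\[
(s/\lambda)^{n-1}W(x)\ge c\kappa\{T(s\lambda^{-1/3})-T(s/\lambda)\}-C_1T(s\lambda^{-2/3}).
\]
By rapid variation, the right side is non-negative for $s\ge s_0$, with $s_0$ independent of $t$, $m$ and $b$. Choose $b_0$ with $p=P(s_0/\lambda\le R\le b_0)>0$. For $0<s<s_0$ and $b\ge b_0$ we have $W(x)\ge m\kappa p\,b_0^{-n}-C_1$. So $m=C_1b_0^n/(\kappa p)$ suffices.

Thus $\Phi(0)\le\Phi(1)$ for all $b\ge b_0$. The vectors involved have densities, so mollification extends this inequality to every $f\in\F$. Now let $b\to\infty$.
\end{proof}

\section{Main results}

\subsection{Rapidly varying tails}

The following theorem assumes no parametric form, and the vectors need not have densities.

\begin{theorem}\label{main}
Let $\F$ be admissible, and let $X$ and $Y$ have the bodies $K$ and $L$ as limit sets on a common rapidly varying scale. Consider the conditions
\begin{equation}\label{crit}
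h_K\le h_L\ \text{ on }\D_+,\qquad h_K\ge h_L\ \text{ on }\D_- .
\end{equation}
(1) If all inequalities in \eqref{crit} hold strictly, then $X\lesssim_\F Y$.\\
(2) If $\F$ has finite type and $X\lesssim_\F Y$, then \eqref{crit} holds.
\end{theorem}

\begin{proof}
(1) Choose $\varepsilon>0$ so small that $K+2\varepsilon\one$ and $L-2\varepsilon\one$ are bodies and that
\[
D(a)=h_L(a)-h_K(a)-4\varepsilon\one'a
\]
is positive on $\D_+$ and negative on $\D_-$. With $B$ the closed unit ball, put
\[
K_0=K+2\varepsilon\one+\varepsilon B,\qquad K_1=L-2\varepsilon\one+\varepsilon B,\qquad K_t=(1-t)K_0+tK_1 .
\]
The support function of $K_t$ is $h_t=h_0+tD$, and its gauge is
\[
g_t(x)=\max_{|a|=1}a'x/h_t(a).
\]
A maximizer $a$ is an outer unit normal to $K_t$ at $x/g_t(x)$. It is unique, because $K_t$ is a union of balls of radius $\varepsilon$. By the envelope theorem for a unique maximizer, $g_t(x)$ is jointly $C^1$ for $x\ne0$, with $\nabla g_t=a/h_t(a)$ and $\partial_tg_t=-g_tD(a)/h_t(a)$. On the boundary of $K_t$ we have $a'x=h_t(a)$, so $a_t'v_t=D(a_t)$ there. Hence \eqref{move} holds.

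Let $T$ be the common scale. Take $R\ge1$ independent of $Z$, with $P(R>r)=T(r)$ for $r\ge1$, and put $X_i=RM_i(Z)$ for $i=0,1$. Lemma \ref{core} gives $X_0\lesssim_\F X_1$. By Lemma \ref{limit}, $X_i$ has limit set $K_i$. The pairs $(K,K_0)$ and $(K_1,L)$ satisfy the inclusions in Lemma \ref{st}(a). Thus $X\lesssim_{st}X_0$ and $X_1\lesssim_{st}Y$, and \eqref{chain} applies.

(2) Suppose that $X\le_\F Y+m\one$, but $h_K(a)>c>h_L(a)$ for some $a\in\D_+$ and some $c$. The definition of a limit set, applied to the half-spaces $\{a'x>c\}$ and $\{a'x<c\}$, gives
\[
P(a'X>u)>P(a'(Y+m\one)>u)\quad\text{for all large }u.
\]
Let $\phi$ be as in the definition of finite type, and put $f(x)=\phi(a'x-s)$. Then $f\in\F$ and
\[
Ef(X)=\int_0^\infty\phi'(u)P(a'X>s+u)\,du<\infty ,
\]
with the same formula for $Y+m\one$. For large $s$ we get $Ef(X)>Ef(Y+m\one)$, a contradiction. For $a\in\D_-$, interchange the two vectors and use $-\phi(a'x-s)$.
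\end{proof}

\begin{corollary}\label{cor}
Let $X$ and $Y$ be as in \eqref{se}, with a rapidly varying radial tail, and let $\F=\F(\Hc)$ for an arbitrary closed convex cone $\Hc$. Then \eqref{intro} is necessary for $X\lesssim_\F Y$, and its strict form is sufficient. Moreover, \eqref{intro} holds if and only if $X\lesssim_\F Y+\varepsilon R\one$ for every $\varepsilon>0$.
\end{corollary}

\begin{proof}
Combine Theorem \ref{main} with Lemma \ref{limit} and \eqref{rankone}. For the last assertion it is enough to consider small $\varepsilon$. The limit set of $Y+\varepsilon R\one$ then has support function $h^y(a)+\varepsilon\one'a$, and $\pm\one'a>0$ on $\D_\pm$.
\end{proof}

\begin{remark}
Take $n=2$, $\delta^x=\delta^y=0$, $\Omega^x=2I_2$ and $\Omega^y-\Omega^x=\bigl(\begin{smallmatrix}1&2\\2&1\end{smallmatrix}\bigr)$. For every rapidly varying radial tail, Corollary \ref{cor} gives $X\le_{icx}Y$ for suitable locations, although $\Omega^y-\Omega^x$ is not positive semi-definite. So Theorem 3.7 of Yin (2023) does not hold as stated.
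\end{remark}

The next result shows that rapid variation cannot be weakened, even for the increasing convex order.

\begin{theorem}\label{sharp}
Fix $n\ge1$ and an unbounded $R$ with $ER<\infty$. Suppose that $X\lesssim_{icx}Y$ for every pair \eqref{se} with $h^x<h^y$ on $S_+$. Then $T(r)=P(R>r)$ is rapidly varying.
\end{theorem}

\begin{proof}
Let $\pi(t)=E(R-t)_+$. For $\theta>1$,
\[
(\theta-1)tT(t)\ge\pi(t)-\pi(\theta t),\qquad(\theta^2-\theta)tT(\theta^2t)\le\pi(\theta t).
\]
So it suffices to prove that $\pi(\theta t)/\pi(t)\to0$. Suppose instead that $\pi(\theta t_k)\ge\kappa\pi(t_k)$ for some $\kappa>0$ and $t_k\to\infty$. The functions $q_k(w)=E(wR-t_k)_+/\pi(t_k)$ are increasing and convex on $[-1,1]$, with values in $[0,1]$. Along a subsequence they converge pointwise to an increasing convex function $q$. It is continuous on $[-1,1)$, and $q(0)=0<q(1/\theta)$.

Take $\mu^x=\mu^y=0$, $\Omega^x=I_n$, $\delta^x=e_1/2$, $\Omega^y=\lambda^2I_n$ and $\delta^y=0$, with $\lambda>1$. Then $h^x<h^y$ on $S_+$. With $U_1$ the first coordinate of $U$, put
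\[
\alpha=(|U_0|+\sqrt3\,U_1)/2,\qquad\beta=(U_0+\sqrt3\,U_1)/2 .
\]
The first coordinates of $X$ and $Y$ are distributed as $R\alpha$ and $\lambda R\beta$. Hence, for some $m$ and all large $t$,
\[
E(R\alpha-\lambda^2t)_+\le E(\lambda R\beta+m-\lambda^2t)_+\le\lambda^2E(R\beta-t)_+ .
\]
Putting $t=t_k$ and letting $k\to\infty$ gives $Eq(\alpha/\lambda^2)\le Eq(\beta)$. Letting $\lambda\downarrow1$ gives $Eq(\alpha)\le Eq(\beta)$. But $\beta\le\alpha<1$ almost surely, and $\alpha>\max(\beta,1/\theta)$ with positive probability. On that event $q(\alpha)>q(\beta)$, a contradiction.
\end{proof}

\subsection{Increasing-Hessian and linear orderings of skew-normal vectors}

When equality occurs in \eqref{intro}, the answer can depend on the generator. Take the pair in the last proof with $\lambda=1$, so that $h^x=h^y$ on $S_+$. Near $1$, the density of $\alpha$ is twice that of $\beta$. If $R$ is lognormal, it follows that $P(R\alpha>t)/P(R\beta+m>t)\to2$ for every $m$, so $X\lesssim_{icx}Y$ fails. For the normal generator it holds, by the next theorem.

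Call $\Hc$ \emph{regular} if, for some $C$ and both signs,
\[
\dist(a,\D_\pm)\le C\dist(\pm aa',\Hc)\quad\text{for all }a\in\pm S_+ ,
\]
where $\dist(a,\emptyset)=1$ and matrices carry the Frobenius norm. The inequality is trivial if $\D_\pm=\pm S_+$, and it follows from compactness if $\D_\pm=\emptyset$. For the supermodular cone and $a\in-S_+$, choose $i$ with $|a_i|\ge n^{-1/2}$. Then $|a_k|\le\sqrt n\dist(-aa',\Hc)$ for $k\ne i$, which gives the required bound on $|a+e_i|$. Thus all seven standard cones are regular.

\begin{theorem}\label{sn}
Let $X$ and $Y$ in \eqref{se} be skew-normal, and let $\Hc$ be regular. Then $X\lesssim_{\F(\Hc)}Y$ if and only if \eqref{intro} holds.
\end{theorem}

\begin{proof}
Necessity is part of Corollary \ref{cor}. Assume \eqref{intro}, and take $\mu^x=\mu^y=0$. Let $K_t$ be the body whose support function satisfies $h_t^2=(1-t)(h^x)^2+t(h^y)^2$, and put $Q=\{(h^y)^2-(h^x)^2\}/2$. Then $\pm Q\ge0$ on $\D_\pm$.

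The functions $h_t^2/2$ are strongly convex, uniformly in $t$. Their convex conjugates $V_t=g_t^2/2$ are therefore jointly $C^1$ and have uniformly Lipschitz gradients. With $y=y(x)=\nabla V_t(x)$, we have $\partial_tV_t=-Q(y)$ and $x'y=2V_t$. In the notation \eqref{flow},
\[
v_t(x)=\frac{Q(y)}{2V_t(x)}\,x,\qquad y'v_t(x)=Q(y).
\]
Here $|y|$ is comparable to $|x|$, and $v_t$ is Lipschitz and homogeneous of degree one. All bounds are uniform in $t$, which we suppress.

We first show that
\begin{equation}\label{alg}
p'v(x)\ge-C\dist(p\,y(x)',\Hc)\qquad\text{for }p\ge0,\ x\ne0 .
\end{equation}
By homogeneity, let $|p|=|y|=1$, and put $\theta=\dist(py',\Hc)$. The matrices in $\Hc$ are symmetric, so $\|py'-yp'\|\le2\theta$. Hence $|y-\sigma p|\le C\theta$ for a sign $\sigma$, and $\dist(\sigma pp',\Hc)\le C\theta$. Regularity gives $\dist(\sigma p,\D_\sigma)\le C\theta$. If $\D_\sigma$ is empty, then $\theta\ge1/C$, and \eqref{alg} holds because $|v(x)|\le C$. Otherwise $y$ is within $C\theta$ of $\D_\sigma$, and so $p'v\ge\sigma Q(y)-C\theta\ge-C\theta$.

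For $b>0$ put
\[
\rho=je^{-V}I_{\{V\le b\}},\qquad W=j(e^{-V}-e^{-b})_+ .
\]
Then $0\le W\le\rho$. On $\{|x|\ge1\}$, the function $W$ is Lipschitz and $\nabla W=-y\rho+O(\rho)$ almost everywhere, uniformly in $b$. Let $\chi_k=\chi(\cdot-k)$, $k\in\mathbb Z^n$, be a smooth partition of unity with $\chi\ge0$ supported in $[-1,1]^n$. For smooth $f\in\F(\Hc)$, set
\[
p_k=\int\nabla f\,\chi_k\rho\,dx\ge0,\qquad u_k=\int_{k+[-1,1]^n}\one'\nabla f\,\rho\,dx .
\]
If $\|k\|_\infty\ge2$, integration by parts and the bound $|\nabla f|\le\one'\nabla f$ give
\[
\int H_f\,\chi_kW\,dx=-\int\nabla f\,\nabla(\chi_kW)'\,dx=p_k\,y(k)'+O(u_k).
\]
The left side belongs to $\Hc$. By \eqref{alg},
\[
\int v'\nabla f\,\chi_k\rho\,dx=p_k'v(k)+O(u_k)\ge-Cu_k .
\]
The same lower bound holds for $\|k\|_\infty\le1$, since $v$ is locally bounded. Summing over $k$, we obtain
\[
\int(v+m\one)'\nabla f\,\rho\,dx\ge0
\]
with $m$ independent of $f$, $t$ and $b$.

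Let $G$ be a standard normal vector. The last inequality, applied to translates of $f$, shows that $E[f(M_t(G)+tm\one);\,|G|^2\le2b]$ increases with $t$. As in Lemma \ref{core}, it follows that $M_0(G)\lesssim_{\F(\Hc)}M_1(G)$.

It remains to return to $X$ and $Y$. The density of $M_0(G)$ is $\exp\{-V_0+O(1)\}$. That of $X$ is proportional to $\int_0^\infty e^{-q(x,u)}du$, where
\[
2q(x,u)=u^2+(x-\delta^xu)'(\Gamma^x)^{-1}(x-\delta^xu).
\]
By \eqref{body}, the minimum of $q(x,\cdot)$ on $[0,\infty)$ is $V_0(x)$, attained at some $u_*\le C|x|$. We have $q\ge V_0+(u-u_*)^2/2$ for $u\ge0$, and $q\le V_0+C(1+|x|)$ for $u_*\le u\le u_*+1$. So $X$ has density $\exp\{-V_0+O(1+|x|)\}$, and Lemma \ref{st}(b) gives $X\lesssim_{st}M_0(G)$. Likewise $M_1(G)\lesssim_{st}Y$. Now apply \eqref{chain}.
\end{proof}

For the standard orders, the theorem takes the following form.

\begin{corollary}
Let $X$ and $Y$ in \eqref{se} be skew-normal, and consider the inequalities
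\begin{align}
a'(\Omega^y-\Omega^x)a&\ge(a'\delta^y)_-^2-(a'\delta^x)_-^2,\label{A}\\
a'(\Omega^y-\Omega^x)a&\le(a'\delta^y)_+^2-(a'\delta^x)_+^2.\label{B}
\end{align}
(1) For each of the orders $icx$, $idcx$, $iccx$, $icp$, $icop$ and $iplcx$, we have $X\lesssim Y$ if and only if \eqref{A} holds for all $a\ge0$.\\
(2) For $ism$ and $uo$, we have $X\lesssim Y$ if and only if \eqref{A} holds for all $a\ge0$ and \eqref{B} holds for $a=e_1,\dots,e_n$.\\
(3) For $st$ and $plst$, we have $X\lesssim Y$ if and only if \eqref{A} and \eqref{B} hold for all $a\ge0$.
\end{corollary}

\begin{proof}
The two inequalities say that $h^x(a)\le h^y(a)$ and $h^x(-a)\ge h^y(-a)$. Necessity follows from Theorem \ref{main}(2) and \eqref{table}. Sufficiency follows from Theorem \ref{sn}, since $icx$, $ism$ and $st$ imply $iplcx$, $uo$ and $plst$, respectively.
\end{proof}

\subsection{Regularly varying tails}

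For $\nu>0$, let $\F_\nu$ be the set of $f\in\F$ with $f(\lambda x)=\lambda^\nu f(x)$ for all $\lambda>0$ and all $x$. Call $\nu$ \emph{exceptional} for $\F$ if some member of $\F_\nu$ is not a limit in $L^1_{loc}$ of functions $f_k\in\F_{p_k}$ with $p_k<\nu$ and $p_k\to\nu$.

\begin{lemma}
An admissible class has at most countably many exceptional values. There are none for $st$, $ism$ and $uo$, and none greater than $1$ for $icx$.
\end{lemma}

\begin{proof}
We use W.~H.~Young's classical argument on one-sided cluster sets. Fix a countable base of $L^1_{loc}$. If $\nu$ is exceptional, then for some basic open set $O$ it is a point of $\{p:\F_p\cap O\ne\emptyset\}$ that is isolated from the left. A subset of the line has only countably many such points.

For $st$, $ism$ and $uo$, approximate $f\in\F_\nu$ by applying $s\mapsto\operatorname{sign}(s)|s|^{p/\nu}$ to each of its arguments. For $icx$ and $\nu>1$, a member $f$ of $\F_\nu$ is non-negative, and $f^{1/\nu}$ is the gauge of the convex set $\{f\le1\}$. So $f^{p/\nu}\in\F_p$ for $1\le p<\nu$.
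\end{proof}

\begin{theorem}\label{heavy}
Let $\F$ be admissible, and let $X$ and $Y$ be as in \eqref{se}, with a radial tail that is regularly varying of index $-\nu<0$. Consider the condition
\begin{equation}\label{hom}
Ef(\xi^x)\le Ef(\xi^y)\quad\text{for all }f\in\F_\nu\setminus\{0\}.
\end{equation}
(1) If all inequalities in \eqref{hom} hold strictly, then $X\lesssim_\F Y$.\\
(2) Suppose that $ER^\nu=\infty$, as in the skew-$t$ case, and that $\nu$ is not exceptional. Then $X\lesssim_\F Y$ implies \eqref{hom}. Moreover, \eqref{hom} holds if and only if $X\lesssim_\F Y+\varepsilon R\one$ for every $\varepsilon>0$.
\end{theorem}

\begin{proof}
Take $\mu^x=\mu^y=0$. We use only that $\xi^x$ and $\xi^y$ are bounded and have densities bounded away from zero near the origin. As $R$ is unbounded, the densities of $X$ and $Y$ are then bounded away from zero on compact sets. For increasing $f$, put $\omega_f(r)=f(r\one)-f(-r\one)$. Given $c,\lambda>0$ and $b\ge0$, regular variation yields $P(\lambda R+b>r)\le CP(cR>r)$ for all $r$. Hence
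\begin{equation}\label{osc}
E\omega_f(\lambda R+b)\le CE\omega_f(cR),
\end{equation}
with $C$ independent of $f$.

(1) Suppose that the conclusion fails. For each integer $m\ge1$ there is then $f\in\F$ such that $f(X)_-$ and $f(Y+m\one)_+$ are integrable and $Ef(X)>Ef(Y+m\one)$. For small $c>0$, the events $\{\xi^x\le-c\one\}$ and $\{\xi^y\ge c\one\}$ have positive probability. Thus $E\omega_f(cR)<\infty$, and by \eqref{osc} all expectations below are finite.

Put $A_k=Ef(X+k\one)$ and $B_k=Ef(Y+k\one)$. Since $B_m<A_0$, the sequence $(1-k/m)A_k+(k/m)B_k$, $0\le k\le m$, strictly decreases at some step. At that step,
\[
A_k-B_k>m\min(A_{k+1}-A_k,\ B_{k+1}-B_k)\ge0 .
\]
Let $f_m$ be the positive multiple of $f(\cdot+k\one)-f(k\one)$ with $E\omega_{f_m}(R)=1$, and put $F_m(x)=Ef_m(Rx)$. Then $F_m\in\F$ and $F_m(\one)-F_m(-\one)=1$. As $|f_m(x)|\le\omega_{f_m}(\|x\|_\infty)$, the $F_m$ are locally uniformly bounded by \eqref{osc}. Furthermore,
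\begin{equation}\label{gap}
EF_m(\xi^x)-EF_m(\xi^y)>m\min_{\Xi\in\{X,Y\}}E[f_m(\Xi+\one)-f_m(\Xi)]\ge0 .
\end{equation}
The left side is bounded, so $f_m(\cdot+\one)-f_m\to0$ in $L^1_{loc}$. For each integer $r\ge1$, telescoping gives
\[
\omega_{f_m}(r)\le\int_{[0,1]^n}\{f_m(x+r\one)-f_m(x-(r+1)\one)\}\,dx\to0 .
\]
Thus $f_m\to0$ locally uniformly.

Along a subsequence, $F_m$ converges almost everywhere to some $F\in\F$. We choose the version with $F(x)=\lim_{\varepsilon\downarrow0}F(x+\varepsilon\one)$. It is not constant, because $F_m(x)-F_m(z)\ge1$ for $x\ge\one$ and $z\le-\one$. By \eqref{gap}, $EF(\xi^x)\ge EF(\xi^y)$. We obtain a contradiction by showing that $F\in\F_\nu$.

Fix $x$, $\lambda>0$ and $\varepsilon>0$. Choose $q>1$ with $(q-1)\|x\|_\infty\le\varepsilon$, and put $\Delta_i=(q^i,q^{i+1}]$ and $s_{m,i}=\sup_{r\in\Delta_i}f_m(rx)$. Then
\[
f_m(rx)\le s_{m,i}\le f_m(r(x+\varepsilon\one))\quad\text{for }r\in\Delta_i .
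\]
So $\sum_i|s_{m,i}|P(R\in\Delta_i)$ is bounded in $m$, by \eqref{osc}. Regular variation gives
\[
\eta_N=\sup_{i\ge N}\Bigl|\frac{P(\lambda R\in\Delta_i)}{P(R\in\Delta_i)}-\lambda^\nu\Bigr|\to0\quad\text{as }N\to\infty .
\]
For fixed large $N$, the radii $r\le q^N$ contribute $o(1)$ as $m\to\infty$, since $f_m\to0$ locally uniformly. Therefore
\[
F_m(\lambda x)\le\sum_{i\ge N}s_{m,i}P(\lambda R\in\Delta_i)+o(1)\le\lambda^\nu F_m(x+\varepsilon\one)+C\eta_N+o(1).
\]
Let $m\to\infty$, then $N\to\infty$, and then $\varepsilon\downarrow0$ through rationals. We get $F(\lambda x)\le\lambda^\nu F(x)$ for almost every $x$, and hence for every $x$ by our choice of version. The same inequality for $1/\lambda$ gives equality. This proves (1).

(2) Let $X\le_\F Y+m\one$ and $f\in\F_\nu$. Take $f_k\in\F_{p_k}$ converging to $f$, with $p_k<\nu$ and $p_k\to\nu$. These functions are locally uniformly bounded. Splitting according to whether $\varepsilon R\ge m$, we obtain
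\[
ER^{p_k}\,Ef_k(\xi^x)\le Ef_k(R\xi^y+m\one)\le ER^{p_k}\,Ef_k(\xi^y+\varepsilon\one)+C_\varepsilon ,
\]
with $C_\varepsilon$ independent of $k$. The moments $ER^{p_k}$ are finite and tend to infinity. Hence $Ef(\xi^x)\le Ef(\xi^y+\varepsilon\one)$, and $\varepsilon\downarrow0$ gives \eqref{hom}. Applying this to $Y+\varepsilon R\one$ and letting $\varepsilon\downarrow0$ proves the ``if'' part of the last assertion.

For the ``only if'' part, let $\varepsilon$ be small and $f\in\F_\nu$. If $Ef(\xi^y+\varepsilon\one)=Ef(\xi^y)$, then $f(x+\varepsilon\one)=f(x)$ for some $x\in(-\varepsilon,0)^n$. So $f$ is constant near $0$, and $f=0$ by homogeneity. Thus \eqref{hom} implies its strict form for the pair $(\xi^x,\xi^y+\varepsilon\one)$, and (1) applies.
\end{proof}

For example, take skew-$t$ vectors with $\nu>1$ and the increasing convex order. Condition \eqref{hom} then reads $Ek(\xi^x)^\nu\le Ek(\xi^y)^\nu$ for all non-negative increasing sublinear functions $k$.

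\section{Concluding remarks}

Up to translation and apart from boundary cases, an increasing-Hessian order of light-tailed skew-elliptical vectors is decided by the rank-one matrices in \eqref{rankone}. For skew-normal vectors, the ten standard increasing orders reduce up to translation to three explicit criteria, and these include the boundary cases. Under regular variation, homogeneous test functions take the place of the exponentials.

We have not determined the smallest admissible translation, so the results do not decide the order at prescribed locations. Also left open are the boundary cases for other generators and for cones that are not regular, and necessity in Theorem \ref{heavy} when $\nu$ is exceptional or $ER^\nu$ is finite.

\end{document}
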